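# How Much Data Augmentation Leads to Maximum Margin?

Claude

*Autonomous unpublished manuscript*

## Abstract

Data augmentation (DA) can force a learner that only minimizes training error to return a classifier with large margin. For $n$ linearly separable points in $\mathbb R^d$, with $n$ polynomial in $d$, Rajput et al. (2019) showed that $O(nd^2)$ random spherical perturbations give every linear separator a small constant fraction of the maximum margin. They asked whether this many are needed. We show that $O_\epsilon(nd)$ spherical perturbations give every separator a $1-\epsilon$ fraction, for any $n$, if the training points share their noise vectors and the noise radius is tuned. For this method we find a sharp threshold on each data set: the number of perturbations per point must exceed twice the statistical dimension of the cone of separating directions. We also determine the optimal fraction for the original method with independent noise. Finally, among all additive methods that know only the labels and the value of the maximum margin, $nd^{1/(1-\kappa^2)+o(1)}$ points are necessary and sufficient for a fraction $\kappa$ when $n\ge d+2$.

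## 1 Introduction

Adding noisy copies of the training points is one of the simplest ways to make a model robust. It requires no change to the loss or to the optimizer. It is therefore natural to ask how much robustness the added points enforce on their own, when the learner may return any classifier that fits them.

Rajput et al. (2019) made this question precise through margin. Let $S$ consist of $n$ linearly separable points in $\mathbb R^d$ with maximum margin $\gamma^*$. Form $S'$ from $N$ independent perturbations of each point, uniform on a sphere of radius $r$. Let $\alpha(S,S')$ be the smallest margin on $S$ of a linear separator of $S\cup S'$. Their main result (Theorem 7 there) states that if $N\ge Cd$ and $r\le\gamma^*\sqrt{d/(\beta\log N)}$, then

$$\alpha(S,S')\ge\frac1{2\sqrt2}\sqrt{\frac{\log(N/d)}{d}}\;r \tag{1.1}$$

with probability at least $1-ne^{-d}-nN^{1-\beta}$. (The cap estimate in their proof gives the exponent $1-\beta/2$, which affects only constants.) The certified fraction of $\gamma^*$ is thus at most

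$$\frac1{2\sqrt2}\sqrt{\frac{\log(N/d)}{\log(nN)}}.\tag{1.2}$$

This is a constant when $N=d^2$ and $n$ is polynomial in $d$, and they left open whether the budget $O(nd^2)$ is tight. The fraction (1.2) never exceeds $0.36$. It tends to zero if $N=O(d)$, and also if $n$ is superpolynomial in $N$. In this paper we remove all three limitations.

### 1.1 Contributions

We study the following question:

*How many random perturbations force every separator to have nearly maximum margin?*

Two design choices determine the answer. The noise vectors can be *independent* across training points or *shared* by them. The radius can be *tuned* to the data set, or *oblivious*, meaning that it depends on the data only through $n$, $d$ and $\gamma^*$, as in (1.1).

**Nearly maximum margin from $O(nd)$ points.** Let $D\le d$ be the statistical dimension of the cone of directions that separate $S$. Our main result, Theorem 2, shows that $O_\epsilon(D)$ shared perturbations per point give $\alpha(S,S')\ge(1-\epsilon)\gamma^*$. It suffices to use the largest radius at which the augmented data remain separable. We compute this radius, and the margin at every smaller radius, up to a factor $1\pm\epsilon$. Theorem 1 shows that the worst-case margin passes from zero to a constant fraction of $\gamma^*$ at $N=2D$.

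**Sharp bounds for independent noise.** For the original method we raise the constant in (1.1) to $\sqrt2-o(1)$. By tuning the radius we also replace $\log(nN)$ in (1.2) by $\log(nN/d)$. No choice of radius does better in the worst case.

**A lower bound for all oblivious methods.** Shared spherical noise is asymptotically optimal among all additive methods that know only the labels and $\gamma^*$. The competitors may use any noise distribution, any dependence between perturbations, and any division of the budget among the points.

The table summarizes the worst case over $S$ when $d\to\infty$, $n\ge2d$, $N\ge d$ and $\log(nN)=o(d)$. The fractions are exact up to an additive $o(1)$ as $N/d\to\infty$. The last column gives the total number of points needed for a fixed fraction $\kappa\in(0,1)$, with $p=1/(1-\kappa^2)$.

| Noise | Radius | Best fraction of $\gamma^*$ | Points needed |
|---|---|---|---|
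| independent | oblivious | $\sqrt{\log(N/d)/\log(nN)}$ | $(nd)^{p+o(1)}$ |
| independent | tuned | $\sqrt{\log(N/d)/\log(nN/d)}$ | $n^{p+o(1)}d$ |
| shared | oblivious | $\sqrt{\log(N/d)/\log N}$ | $n\,d^{p+o(1)}$ |
| shared | tuned | $1$ | $\Theta_\kappa(nd)$ |

This answers the question of Rajput et al. With a tuned radius, $nd^2$ is too large by a factor of $d$. Among oblivious methods, it is the right budget up to $d^{o(1)}$ exactly when $\kappa=1/\sqrt2$.

### 1.2 Related Work

The closest work is that of Rajput et al. (2019), whose framework we adopt. We know of no later improvement of (1.1). Cadambe and Kay (2021) select subsets of the data that approximately preserve the class hulls, with augmentation as one application. Xu et al. (2009) relate support vector machines to robust optimization. Shared noise can be seen as robust optimization over one random polytope.

The proof of (1.1) bounds the inradius of a random polytope, following Alonso-Gutiérrez (2008). Montanari et al. (2021) obtain the sharp leading constant for the Gaussian inradius when $N/d$ is a large constant, using Gordon's inequality among other tools. Our Lemma 1 is a nonasymptotic estimate of this kind, restricted to a cone. An inradius estimate combined with the union bound of Rajput et al. reaches only the first row of the table.

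We rely on the comparison theorem of Gordon (1988), in the convex form of Thrampoulidis et al. (2014), who build on work of Stojnic. The statistical dimension is due to Amelunxen et al. (2014). The location $2D$ in Theorem 1 is an instance of their conic phase transition, which extends the counts of Wendel (1962) and Cover (1965). Our addition there is the size of the margin above the threshold.

The oblivious lower bound rests on an inequality for Gaussian maxima. Its first step, which combines Šidák's inequality with concentration, is borrowed from discrepancy theory (Rothvoss, 2014). Bellec (2017) bounds localized Gaussian widths of polytopes in terms of their largest vertex norm. We need a comparison with the width of the polytope itself, with leading constant one.

## 2 Margin via Additive Perturbations

Norms are Euclidean unless marked otherwise, $\mathcal B$ is the closed unit ball, and $g$ denotes a standard Gaussian vector. The letters $c,C$ denote positive universal constants.

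Let $S=\{(x_i,y_i)\}_{i\in[n]}\subseteq\mathbb R^d\times\{\pm1\}$ have nonempty classes $X_+$ and $X_-$. A pair $(w,b)$ with $w\ne0$ *separates* $S$ if $y_i(\langle w,x_i\rangle+b)\ge0$ for all $i$. Its margin is $\min_i y_i(\langle w,x_i\rangle+b)/\|w\|$. We assume that the maximum margin $\gamma^*$ is positive, and write $w^*$ for the unit normal attaining it.

**Definition 1** (Rajput et al., 2019). The worst-case margin $\alpha(S,S')$ is the least margin on $S$ of a separator of $S^{\rm aug}=S\cup S'$. It is $-\infty$ if there is no such separator.

**Perturbations.** Finite sets $Z_1,\dots,Z_n\subseteq\mathbb R^d$ define
$$S'=\{(x_i-y_iz,\;y_i): i\in[n],\ z\in Z_i\}.$$
Put $h_Z(w)=\max_{z\in Z\cup\{0\}}\langle w,z\rangle$. Then $(w,b)$ separates $S^{\rm aug}$ if and only if

$$y_i(\langle w,x_i\rangle+b)\ge h_{Z_i}(w)\quad\text{for all }i.\tag{2.1}$$

Spherical noise of radius $r$ takes $Z_i=\{ru_{ij}\}_{j\in[N]}$, with each $u_{ij}$ uniform on the unit sphere. We write $S'_r$ for the resulting set.

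- With *independent noise*, all the $u_{ij}$ are independent. By symmetry, this is the method of Rajput et al.
- With *shared noise*, $u_{ij}=u_j$ for independent $u_1,\dots,u_N$.

The perturbations of any single point have the same law in both cases. For fixed directions, the set of separators shrinks as $r$ grows. The *critical radius* $r_c$ is the supremum of the radii at which a separator exists. When finite, it is attained, by compactness.

**The cone of separating directions.** Let
$$m(w)=\tfrac12\min_{x\in X_+,\,x'\in X_-}\langle w,x-x'\rangle,\qquad \mathcal V=\{w:m(w)\ge0\}.$$
The function $m$ is superadditive and positively homogeneous, so $\mathcal V$ is a closed convex cone. Its nonzero elements are the normals of separators of $S$. We have $m(w)\le\gamma^*\|w\|$ for all $w$, and

$$m(w^*+v)\ge\gamma^*\quad\text{for all }v\in\mathcal V.\tag{2.2}$$

**Definition 2.** The statistical dimension of a closed convex cone $K$ is $D(K)=\mathbb E\|\Pi_Kg\|^2$, where $\Pi_K$ is the projection onto $K$. We write $D=D(\mathcal V)$.

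Since $\mathcal V$ contains a ray, $1/2\le D\le d$. For collinear data, $\mathcal V$ is a half-space and $D=d-1/2$.

By (2.1), $S^{\rm aug}$ is separable whenever $m(w)\ge\max_ih_{Z_i}(w)$ for some $w\ne0$. Moreover, a separator with unit normal $w$ has $w\in\mathcal V$ and margin at least $\min_ih_{Z_i}(w)$. For shared noise, write $h=h_{\{u_1,\dots,u_N\}}$. Moving the offset until a constraint becomes tight gives

$$\alpha(S,S'_r)=\min\{rh(w):\|w\|=1,\ m(w)\ge rh(w)\}\quad\text{for }r\le r_c.\tag{2.3}$$

## 3 Augmentation with a Tuned Radius

### 3.1 How Many Perturbations Are Necessary?

We begin by locating the point at which shared noise starts to enforce margin.

**Theorem 1.** *Use shared noise, with $\log N\le cd$, and let $\epsilon\in(0,1)$.*

*(a) If $N\le(2-\epsilon)D$, then with probability at least $1-Ce^{-c\epsilon^2D}$, we have $\alpha(S,S'_r)=0$ for every $r>0$.*

*(b) If $N\ge(2+\epsilon)D$, then with probability at least $1-Ce^{-c\epsilon^2N}-CN^{-c}$, the radius $r_c$ is finite and $\alpha(S,S'_r)\ge c\epsilon\gamma^*$ for every $r\in[r_c/2,r_c]$.*

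In high dimension, $(2+\epsilon)nd$ points therefore give a constant fraction of $\gamma^*$ on every data set. Collinear data show that the constant $2$ cannot be lowered for this method.

### 3.2 Shared Perturbations

A larger multiple of $D$ brings the fraction arbitrarily close to one. This is our main result.

**Theorem 2.** *Use shared noise. Let $\epsilon\in(0,1/2]$, $N\ge\epsilon^{-C/\epsilon}D$ and $\log N\le\epsilon^2d/C$. Put*
$$r^*=\gamma^*\sqrt{\frac{d}{2\log(N/D)}}.$$
*With probability at least $1-N^{-\epsilon/C}$, we have $(1-\epsilon)r^*\le r_c\le(1+\epsilon)r^*$ and*
$$(1-\epsilon)\frac r{r_c}\gamma^*\le\alpha(S,S'_r)\le\frac r{r_c}\gamma^*\qquad\text{for all }r\in(0,r_c].$$
*In particular, the deterministic radius $r=(1-\epsilon)r^*$ gives $\alpha(S,S'_r)\ge(1-3\epsilon)\gamma^*$.*

There is no condition on $n$. One also need not know $\gamma^*$ or $D$ to apply the theorem. The learner reaches zero training error exactly when $r\le r_c$, so $r_c$ can be approximated by bisection.

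Here is the idea of the proof. The direction $w^*$ stops separating at a radius of about $\gamma^*\sqrt{d/(2\log N)}$, which can be far below $r^*$. By (2.2), however, we may tilt $w^*$ by any vector in $\mathcal V$. A small tilt lowers $h$ to about $\sqrt{2\log(N/D)/d}$. No unit vector in $\mathcal V$ does much better, because restricting the size of the tilt changes only a constant inside the logarithm. The same quantity thus governs both separability and the worst-case margin.

The next two lemmas make this precise. In both, $g_1,g_2,\dots$ are independent standard Gaussian vectors and $K\ne\{0\}$ is a closed convex cone.

**Lemma 1.** *There is a universal constant $C_0$ with the following property. Let $\eta\in(0,1/10]$, $\Delta\ge D(K)$ and $L=\log(N/\Delta)\ge(C_0/\eta)\log(1/\eta)$. With probability at least $1-4\exp(-\Delta e^{\eta L/2})$,*
$$\max_{j\le N}\langle g_j,v\rangle\ge(1-2\eta)\sqrt{2L}\quad\text{for all unit }v\in K.$$

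**Lemma 2.** *Let $w_0$ be a unit vector, $a>0$ and $t_1,\dots,t_M\ge0$. Suppose that*
$$\Gamma:=a\big(\sqrt{D(K)}-1\big)-(1+a)\Big(\tfrac12\sum_{j\le M}e^{-t_j^2/2}\Big)^{1/2}>0.$$
*With probability at least $1-2\exp\big(-\Gamma^2/(4(1+a)^2)\big)$, some $w\in w_0+a(K\cap\mathcal B)$ satisfies $\langle g_j,w\rangle\le(1+a)t_j$ for all $j\le M$.*

### 3.3 Independent Perturbations

**Lower bounds on margin.** The same lemmas improve (1.1) and (1.2) with no change to the noise.

**Theorem 3.** *Use independent noise. Let $\epsilon\in(0,1/2]$, $N\ge\epsilon^{-C/\epsilon}d$ and $\log(nN)\le\epsilon^2d/C$. Put $r_0=(1-\epsilon)\gamma^*\sqrt{d/(2\log(nN/D))}$. With probability at least $1-N^{-\epsilon/C}$,*
$$\alpha(S,S'_r)\ge(1-\epsilon)\sqrt{\frac{2\log(N/d)}d}\;r\quad\text{for all }r\in(0,r_0],$$
*and*
$$\alpha(S,S'_{r_0})\ge(1-2\epsilon)\sqrt{\frac{\log(N/d)}{\log(nN/d)}}\;\gamma^*.$$

**Upper bounds on margin.** The dependence on $n$ cannot be avoided, even if the radius is chosen after the noise is drawn. Sharing is therefore essential in Theorem 2.

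**Theorem 4.** *Use independent noise and fix $\epsilon>0$. Let $d\to\infty$ with $n\ge2d$, $N\ge d$ and $\log(nN)=o(d)$. There are data sets $S$ of size $n$ such that, with probability $1-o(1)$,*
$$\sup_{r>0}\alpha(S,S'_r)\le\left(\sqrt{\frac{\log(N/d)}{\log(nN/d)}}+\epsilon\right)\gamma^*.$$

The example has two large clusters, whose many perturbations limit the radius. It also has one isolated support vector, which is protected by only $N$ perturbations.

## 4 Oblivious Augmentation

We now return to the information used in (1.1), namely the value of $\gamma^*$, and allow arbitrary noise.

**Definition 3.** An *oblivious method with budget $nN$* receives $n$, $d$, $\gamma^*$ and the labels. It outputs random sets $Z_1,\dots,Z_n$, with any joint law, such that $\sum_i|Z_i|\le nN$. It *guarantees the fraction $\kappa$* if $\mathbb P(\alpha(S,S')\ge\kappa\gamma^*)\ge0.9$ for every $S$ of size $n$ in $\mathbb R^d$ with positive margin.

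### 4.1 How Many Perturbations Are Necessary?

**Theorem 5.** *Let $d\to\infty$ with $n\ge d+2$ and $N\ge d$. If an oblivious method with budget $nN$ guarantees the fraction $\kappa$, then*
$$\kappa\le\sqrt{\frac{\log(N/d)}{\log N}}+o(1).$$

We test the method on two data sets with the same optimal normal $u$. The first forces every separator to have normal close to $u$, so the noise must be small in the direction $u$. The second lets the normal tilt, so the noise must be large in every direction near $u$. For random $u$, the following inequality limits how well both demands can be met.

**Lemma 3.** *There are numbers $\tau_k\ge(1-o(1))\sqrt{2\log k}$ with the following property. Let $A_1,A_2\subseteq\mathbb R^d$ both contain $0$, with $|A_1\cup A_2|\le M$. Let $2\le k\le\min\{d,M/2\}$ be an integer, and put*
$$F=h_{A_1}+h_{A_2},\qquad t=\sqrt{2\log(M/k)},\qquad R=4\sqrt k+\sqrt{6k\log M}.$$
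*There is an event $\Omega$ of probability at least $1-M^{-k}$ such that*
$$\mathbb E\Big[\mathbf 1_\Omega\min_{\|v\|\le R}F(g+v)\Big]\le\frac{t}{\sqrt{t^2+\tau_k^2}}\;\mathbb EF(g).$$

No assumption is made on the lengths of the vectors or on the angles between them.

### 4.2 Random Perturbations

Shared spherical noise attains the bound of Theorem 5, while independent noise falls short.

**Theorem 6.** *Let $d\to\infty$ and $N/d\to\infty$, and allow the radius to depend only on $n,d,N,\gamma^*$.*

*(a) If $\log N=o(d)$, shared noise guarantees the fraction $(1-o(1))\sqrt{\log(N/d)/\log N}$, for every $n$.*

*(b) If $n\ge2d$ and $\log(nN)=o(d)$, the best fraction guaranteed by independent noise is $\sqrt{\log(N/d)/\log(nN)}+o(1)$. For the upper bound, $N\ge d$ suffices in place of $N/d\to\infty$.*

## 5 Conclusion and Open Problems

A number of random perturbations linear in $nd$ turns every linear empirical risk minimizer into a nearly max-margin classifier. For spherical noise, this requires both sharing the noise and tuning its radius. Giving up either one costs a polynomial factor, whose exponent we have determined.

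Several questions remain. We do not know the best dependence on $\epsilon$ in Theorem 2. Theorem 5 uses $d$ training points to fix the normal, and it leaves open the optimal oblivious guarantee for smaller $n$. It would also be interesting to find the optimal budgets for the nonlinear "respectful" classifiers of Rajput et al.

## A Mathematical Background

We use the following standard facts. For concentration, see Boucheron et al. (2013).

**(G1)** If $f$ is $\Lambda$-Lipschitz, each of the events $f(g)\ge\mathbb Ef+s$ and $f(g)\le\mathbb Ef-s$ has probability at most $e^{-s^2/(2\Lambda^2)}$, for $s\ge0$. Also $\operatorname{Var}f(g)\le\Lambda^2$. Hence $\mathbb E|f(g)-\mu|\le\Lambda$ for every median $\mu$ of $f(g)$.

**(G2)** For a closed convex cone $K$, we have $\|\Pi_Kg\|=\max_{v\in K\cap\mathcal B}\langle g,v\rangle$. This function is $1$-Lipschitz, so its mean lies in $[\sqrt{D(K)}-1,\sqrt{D(K)}]$.

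**(G3)** For a standard normal $\xi$ and $t\ge0$, both $\mathbb P(\xi>t)$ and $\mathbb E(\xi-t)_+^2$ are at most $\frac12e^{-t^2/2}$. For $t\ge1$, we have $\mathbb P(\xi>t)\ge e^{-t^2/2}/(6t)$.

**(G4)** With probability at least $1-2Me^{-c\eta^2d}$, all of $M$ standard Gaussian vectors in $\mathbb R^d$ have norm in $[(1-\eta)\sqrt d,(1+\eta)\sqrt d]$.

**(G5)** (Šidák, 1967.) The Gaussian measure of a finite intersection of origin-symmetric slabs is at least the product of their measures.

**Proposition 1** (Thrampoulidis et al., 2014, Theorem II.1 and equation (21)). *Let $G\in\mathbb R^{M\times d}$, $\xi\in\mathbb R^M$ and $g\in\mathbb R^d$ have independent standard normal entries. Let $W\subseteq\mathbb R^d$ and $\Sigma\subseteq\mathbb R^M$ be nonempty and compact, and let $\psi$ be continuous. Define*
$$\Phi=\min_{w\in W}\max_{\lambda\in\Sigma}\big[\lambda^TGw+\psi(w,\lambda)\big],$$
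$$\phi=\min_{w\in W}\max_{\lambda\in\Sigma}\big[\|w\|\langle\xi,\lambda\rangle+\|\lambda\|\langle g,w\rangle+\psi(w,\lambda)\big].$$
*Then $\mathbb P(\Phi<s)\le2\mathbb P(\phi\le s)$ for all $s$. If $W,\Sigma$ are convex and $\psi$ is convex-concave, then also $\mathbb P(\Phi>s)\le2\mathbb P(\phi\ge s)$.*

In our applications, $G$ has rows $g_j$ and $\Sigma$ is the probability simplex, on which $\|\lambda\|\ge M^{-1/2}$. We always generate spherical noise by normalizing Gaussian vectors.

## B Proof of Results in Section 3

### B.1 Proof of Lemma 1

Apply Proposition 1 with $\psi=0$ and $W$ the set of unit vectors in $K$. Then $\Phi=\min_{v\in W}\max_j\langle g_j,v\rangle$. By (G2), every $\lambda\in\Sigma$ satisfies

$$\phi\ge\langle\xi,\lambda\rangle-\|\lambda\|\,\|\Pi_K(-g)\|.\tag{B.1}$$

Put $t=\sqrt{2(1-\eta)L}$, $k=\Delta e^{\eta L/2}$ and $J=\{j:\xi_j>t\}$. By (G3),
$$\mathbb E|J|\ge\frac{\Delta e^{\eta L}}{6t}\ge\frac{18k}{\eta^2}.$$
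The second inequality holds because $\eta L\ge C_0\log(1/\eta)$ implies $e^{\eta L/2}\ge108\sqrt{2L}/\eta^2$ for large $C_0$.

The Chernoff bound gives $|J|\ge9k/\eta^2$, except with probability $e^{-\mathbb E|J|/8}\le e^{-k}$. By (G1) and (G2), $\|\Pi_K(-g)\|\le\sqrt\Delta+\sqrt{2k}\le3\sqrt k$, except with probability $e^{-k}$. When both bounds hold, taking $\lambda$ uniform on $J$ in (B.1) yields
$$\phi>t-\eta\ge(1-2\eta)\sqrt{2L}.$$
Proposition 1 completes the proof. ∎

### B.2 Proof of Lemma 2

Write $\mathbf t=(t_1,\dots,t_M)$. Apply the convex case of Proposition 1 with $W=w_0+a(K\cap\mathcal B)$ and $\psi(w,\lambda)=-(1+a)\langle\mathbf t,\lambda\rangle$. The desired event is $\{\Phi\le0\}$.

For $w\in W$ we have $\|w\|\le1+a$. Since $t_j\ge0$,
$$\|w\|\xi_j-(1+a)t_j\le(1+a)(\xi_j-t_j)_+.$$
Choose $w\in W$ minimizing $\langle g,w\rangle$. Cauchy–Schwarz and (G2) give $\phi\le\max_{\lambda\in\Sigma}\|\lambda\|Y$, where
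$$Y=(1+a)\|(\xi-\mathbf t)_+\|+\langle g,w_0\rangle-a\|\Pi_K(-g)\|.$$
Thus $Y<0$ implies $\phi<0$. By (G2) and (G3), $\mathbb EY\le-\Gamma$. Also, $Y$ is $\sqrt2(1+a)$-Lipschitz in $(\xi,g)$. Hence
$$\mathbb P(\Phi>0)\le2\mathbb P(Y\ge0)\le2\exp\big(-\Gamma^2/(4(1+a)^2)\big).\qquad∎$$

### B.3 Proof of Theorem 2

We first derive the separability estimate, enlarging $C_0$ if necessary.

**Lemma 4.** *Let $\eta\in(0,1/10]$ and $L=\log(M/D)\ge(C_0/\eta)\log(1/\eta)$. With probability at least $1-M^{-\eta/4}$, some $w$ satisfies $m(w)\ge\gamma^*$ and $\max_{j\le M}\langle g_j,w\rangle\le(1+2\eta)\sqrt{2L}$.*

*Proof.* Put $t=\sqrt{2(1+\eta)L}$. Then $(1+\eta)t\le(1+2\eta)\sqrt{2L}$ and
$$Me^{-t^2/2}=De^{-\eta L}=D^{1+\eta}M^{-\eta}.$$
If $D\le M^{\eta/2}$, this quantity is at most $M^{-\eta/4}$, and $w=w^*$ works by a union bound.

Otherwise, $D>M^{\eta/2}\ge\eta^{-C_0/2}/2$, since $M=De^L\ge e^L/2$. Apply Lemma 2 with $K=\mathcal V$, $w_0=w^*$, $a=\eta$ and all thresholds equal to $t$. For large $C_0$ we have $\Gamma\ge\eta\sqrt D/2$. The failure probability is at most
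$$2e^{-\eta^2D/20}\le2\exp(-M^{\eta/4})\le M^{-\eta/4}.$$
The resulting $w$ has $m(w)\ge\gamma^*$ by (2.2). ∎

*Proof of Theorem 2.* Put $\eta=\epsilon/10$ and $\mu=\gamma^*/r^*=\sqrt{2\log(N/D)/d}$. Apply (G4), Lemma 1 with $K=\mathcal V$ and $\Delta=D$, and Lemma 4 with $M=N$. For large $C$ their hypotheses hold, and the total failure probability is at most
$$2/N+4\exp(-N^{\eta/2}/2)+N^{-\eta/4}\le N^{-\eta/8}.$$
Here we used $D\ge1/2$ and $N^\eta\ge\eta^{-C_0}/2$.

Outside this event, normalizing the Gaussian vectors gives two facts:

1. Every unit $v\in\mathcal V$ has $h(v)\ge\frac{1-2\eta}{1+\eta}\mu\ge(1-3\eta)\mu$.
2. Some $w$ with $m(w)\ge\gamma^*$ has $h(w)\le\frac{1+2\eta}{1-\eta}\mu\le\mu/(1-3\eta)$.

The second fact gives $r_c\ge(1-3\eta)r^*$. The first gives $\alpha(S,S'_r)\ge(1-3\eta)\mu r$ whenever $S^{\rm aug}$ is separable. As no margin exceeds $\gamma^*$, it follows that $r_c\le r^*/(1-3\eta)\le(1+\epsilon)r^*$. Moreover, for $r\le r_c$,
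$$\alpha(S,S'_r)\ge(1-3\eta)\frac r{r^*}\gamma^*\ge(1-3\eta)^2\frac r{r_c}\gamma^*\ge(1-\epsilon)\frac r{r_c}\gamma^*.$$

For the upper bound, let $w_c$ be the unit normal of a separator at radius $r_c$. It is feasible in (2.3) for every $r\le r_c$, and $r_ch(w_c)\le m(w_c)\le\gamma^*$. Hence $\alpha(S,S'_r)\le\gamma^*r/r_c$.

The last assertion follows from $(1-\epsilon)^2/(1+\epsilon)\ge1-3\epsilon$. ∎

### B.4 Proof of Theorem 1

(a) We may assume $\epsilon\sqrt D\ge8$, since the claim is otherwise trivial for large $C$. Apply Lemma 2 with $K=\mathcal V$, $w_0=w^*$ and all thresholds zero. As $a\to\infty$,
$$\frac\Gamma{1+a}\to\sqrt D-1-\sqrt{N/2}\ge\frac{\epsilon\sqrt D}8.$$
With probability at least $1-2e^{-\epsilon^2D/256}$, there is therefore a $w$ with $m(w)>0$ and $h(w)=0$. Then $r_c=\infty$, and (2.3) gives $\alpha(S,S'_r)=0$ for every $r$.

(b) If $N\ge C_1D$ for a suitable universal $C_1$, use Theorem 2 with accuracy $1/2$. Suppose then that $N<C_1D$. We may assume that $\epsilon^2N$, and hence $D$, exceeds any given constant.

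If $\xi_+\neq0$, taking $\lambda=\xi_+/\|\xi_+\|_1$ in (B.1) gives
$$\phi\ge\|\lambda\|\big(\|\xi_+\|-\|\Pi_{\mathcal V}(-g)\|\big).$$
The nonnegative orthant has statistical dimension $N/2$. By (G2), the expression in parentheses has mean at least
$$\sqrt{N/2}-1-\sqrt{N/(2+\epsilon)}\ge\epsilon\sqrt N/10.$$
It is $\sqrt2$-Lipschitz, so it exceeds $\epsilon\sqrt N/20$ except with probability $e^{-c\epsilon^2N}$. By Proposition 1, with probability at least $1-2e^{-c\epsilon^2N}$, every unit $v\in\mathcal V$ has $\max_j\langle g_j,v\rangle\ge\epsilon/20$.

Next choose a constant $t$ with $C_1e^{-t^2/2}\le1/32$. Apply Lemma 2 with $K=\mathcal V$, $w_0=w^*$, $a=1$ and thresholds $t$. Then $\Gamma\ge\sqrt D/2$. Except with probability $2e^{-cN}$, we obtain $w$ with $m(w)\ge\gamma^*$ and $\max_j\langle g_j,w\rangle\le2t$.

By (G4), all the $\|g_j\|$ lie in $[\sqrt d/2,2\sqrt d]$, except with probability $2/N$. On these three events, $r_c\ge\gamma^*\sqrt d/(4t)$, and $\alpha(S,S'_r)\ge\epsilon r/(40\sqrt d)$ at every separable radius. The latter bound forces $r_c<\infty$, and the claim follows. ∎

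### B.5 Proof of Theorem 3

Put $\eta=\epsilon/10$ and $\Delta=\max\{D,\log n\}\le d$. Apply Lemma 1 with $K=\mathcal V$ to the noise of each training point. The exponent $k=\Delta(N/\Delta)^{\eta/2}$ is at least $2\log n$, so the total failure probability is at most
$$4ne^{-k}\le4e^{-k/2}\le4\exp(-N^{\eta/2}/4).$$
Also apply (G4) and Lemma 4 to all $M=nN$ noise vectors. As in B.3, all these events hold with probability at least $1-N^{-\eta/8}$.

Lemma 4 then gives separability for every $r\le r_0$, and Lemma 1 gives
$$\alpha(S,S'_r)\ge(1-3\eta)\sqrt{2\log(N/\Delta)/d}\;r.$$
Since $\Delta\le d$, this proves the first claim.

For the second, $D\ge1/2$ implies
$$\log(\Delta/D)\le\log(2\log n)\le\eta\log n+\log(2/\eta)\le\eta\log(nN/\Delta).$$
Thus $\log(nN/D)\le(1+\eta)\log(nN/\Delta)$, and
$$\alpha(S,S'_{r_0})\ge(1-\epsilon)(1-4\eta)\sqrt{\frac{\log(N/\Delta)}{\log(nN/\Delta)}}\;\gamma^*.$$
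The ratio of logarithms decreases in $\Delta$, so we may replace $\Delta$ by $d$. ∎

### B.6 Proof of Theorem 4

Fix $\theta\in(0,1/2)$ and let
$$p_+=e_1-\theta d\,e_2,\qquad p_0=e_1+(1-\theta)d\,e_2,\qquad p_-=-e_1.$$
The data set contains $p_0$ with label $+1$. The other $n-1$ points are divided as evenly as possible into two clusters. The cluster with label $\pm1$ lies on the segment from $p_\pm$ to $p_\pm\pm e_1/d$ and includes $p_\pm$.

Every affine function $f(x)=\langle w,x\rangle+b$ satisfies

$$(1-\theta)f(p_+)+\theta f(p_0)-f(p_-)=2w_1.\tag{B.2}$$

It follows that $\gamma^*=1$, attained by $w=e_1$ and $b=0$. Define
$$\ell_0=\sqrt{2\log(N/d)},\qquad \ell_1=\sqrt{2\log(nN/d)},\qquad s=\sqrt{\ell_1},$$
$$\rho=\frac{\ell_0}{\ell_1}+\theta,\qquad q=\frac2{2-\theta+\theta\rho},\qquad r_1=(1-\theta^2)\frac{q\sqrt d}{\ell_1}.$$
Note that $s\to\infty$, $s^4=o(d)$ and $8/9\le q\le1+\theta$. Each event below has probability $1-o(1)$. By (G4), all the Gaussian noise vectors have norm $(1+o(1))\sqrt d$.

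*Separability at radius $r_1$.* Apply Lemma 2 with $w_0=e_1$, $K=\operatorname{span}(e_3,\dots,e_d)$ and $a=1/s$. Use the threshold $\ell_0+s$ for the noise at $p_0$, and $\ell_1+s$ elsewhere. Then $\sum_je^{-t_j^2/2}\le2de^{-s^2/2}$, so $\Gamma\ge(1-o(1))\sqrt d/s\to\infty$. We obtain $w$ with $w_1=1$ and $w_2=0$ such that
$$r_1\langle u_{ij},w\rangle\le\begin{cases}(1-\theta^2)q+o(1)&\text{on the clusters},\\ q\ell_0/\ell_1+o(1)&\text{at }p_0.\end{cases}$$
Now reset $w_2=2(1-q)/(\theta d)$, which changes these quantities by $o(1)$, and take $b=1-q$. Then $f(p_+)=-f(p_-)=q$, and $f(p_0)=q\rho$ by (B.2). Hence (2.1) holds at radius $r_1$ for large $d$.

*The margin at $p_0$.* Apply Lemma 1 with $K=\mathbb R^d$ to the pooled noise of each cluster, which has at least $nN/3$ vectors. It shows that for every unit $w$, each cluster has a noise vector with $\langle u_{ij},w\rangle\ge(1-o(1))\ell_1/\sqrt d$.

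Let $r$ be any radius at which $S^{\rm aug}$ is separable. Choose a separator $f$ with unit normal at radius $\max\{r,r_1\}$. It also separates at radius $r$. The clusters have diameter at most $1/d$, so (2.1) gives
$$\min\{f(p_+),-f(p_-)\}\ge(1-\theta^2)q-o(1).$$
By (B.2),
$$\theta f(p_0)\le2-(2-\theta)(1-\theta^2)q+o(1)\le\theta q\rho+2\theta^2q+o(1).$$
Thus $\alpha(S,S'_r)\le f(p_0)\le\ell_0/\ell_1+C\theta+o(1)$, uniformly in $r$. Taking $\theta$ small enough proves the theorem. ∎

## C Proof of Results in Section 4

### C.1 Proof of Lemma 3

Write $F_R(g)=\min_{\|v\|\le R}F(g+v)$ and $A=A_1\cup A_2$. For a standard normal $\xi$, define $q_l$ by $\mathbb P(\xi>q_l)=1/l$, with $q_1=-\infty$. Set
$$\tau_k=\frac1k\sum_{l=1}^k\mathbb E[\xi\mid\xi>q_l].$$
The $l$th term is at least $\max\{q_l,0\}$. Keeping only the terms with $l\ge k/\log k$ shows that $\tau_k\ge(1-o(1))\sqrt{2\log k}$.

*Step 1: the event $\Omega$.* For each subspace $U$ spanned by at most $2k$ points of $A$, let
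$$Q_U=\{w\in U^\perp:|\langle w,z\rangle|\le t\operatorname{dist}(z,U)\text{ for all }z\in A\}.$$
The set $Q_U+U$ is an intersection of at most $M$ symmetric slabs of half-width $t$. By (G3) and (G5), its Gaussian measure is at least $(1-k/M)^M\ge e^{-2k}$. The lower tail bound in (G1) then implies $\mathbb E\operatorname{dist}(g,Q_U+U)\le2\sqrt k$. Consequently,
$$\mathbb E\operatorname{dist}(g,Q_U)\le2\sqrt k+\mathbb E\|\Pi_Ug\|\le4\sqrt k.$$
By (G1) again, $\mathbb P(\operatorname{dist}(g,Q_U)>R)\le M^{-3k}$.

Since $0\in A$, there are at most $M^{2k}$ such subspaces. Let $\Omega$ be the event that $\operatorname{dist}(g,Q_U)\le R$ for all of them. Then $\mathbb P(\Omega)\ge1-M^{-k}$.

*Step 2: duality.* Fix $g\in\Omega$. By the minimax theorem, there are distributions $\lambda_1$ on $A_1$ and $\lambda_2$ on $A_2$, with means $\bar z_1$ and $\bar z_2$, such that
$$F_R(g)=\min_{\|v\|\le R}\langle g+v,\bar z_1+\bar z_2\rangle.$$
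For $\nu\in\{1,2\}$, let $\sigma_\nu$ be the minimum of $\mathbb E_{z\sim\lambda_\nu}\operatorname{dist}(z,U)$ over subspaces $U$ spanned by at most $k$ points of $A_\nu$. Let $U_\nu$ attain it. Taking first $v=0$, and then $v$ with $g+v\in Q_{U_1+U_2}$, gives

$$F_R(g)\le\langle g,\bar z_1+\bar z_2\rangle,\qquad F_R(g)\le t(\sigma_1+\sigma_2).\tag{C.1}$$

*Step 3: a coupling.* Keep $g$ fixed, and let $g'$ be a new standard Gaussian vector. For each $\nu$ we construct a random $\zeta_\nu\in A_\nu$ such that

$$\mathbb E\zeta_\nu=\bar z_\nu,\qquad\mathbb E\langle g',\zeta_\nu\rangle\ge\tau_k\sigma_\nu.\tag{C.2}$$

Draw $z_1,\dots,z_k$ independently from $\lambda_\nu$, and independently of $g'$. Let
$$s_l=\operatorname{dist}(z_l,\operatorname{span}(z_1,\dots,z_{l-1})).$$
Then $\mathbb Es_l\ge\sigma_\nu$.

Condition on $z_1,\dots,z_k$. Gram–Schmidt gives orthonormal vectors $f_1,\dots,f_k$ with $z_l-s_lf_l\in\operatorname{span}(f_1,\dots,f_{l-1})$. When $s_l=0$, we choose $f_l$ orthogonal to all of $z_1,\dots,z_k$ and to the earlier choices. This is possible because $k\le d$. The variables $\xi_l=\langle g',f_l\rangle$ are independent standard normals.

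Let $T$ be the largest $l\le k$ with $\xi_l>q_l$, and put $\zeta_\nu=z_T$. This is the selection rule of reservoir sampling (see Vitter, 1985), and
$$\mathbb P(T=l)=\frac1l\prod_{j=l+1}^k\Big(1-\frac1j\Big)=\frac1k.$$
The event $\{T=l\}$ involves only $\xi_l,\dots,\xi_k$, so the earlier variables keep mean zero given this event. Hence
$$\mathbb E[\langle g',z_l\rangle\mid T=l]=s_l\,\mathbb E[\xi\mid\xi>q_l].$$
Averaging over $l$, and then over $z_1,\dots,z_k$, proves (C.2).

*Step 4: combining the two Gaussians.* Put $\omega=\sqrt{t^2+\tau_k^2}$. We have $F(w)\ge\langle w,\zeta_1+\zeta_2\rangle$ for all $w$. So for every $g\in\Omega$, (C.1) and (C.2) give
$$\mathbb E_{g'}F\Big(\frac{tg+\tau_kg'}\omega\Big)\ge\frac{t\langle g,\bar z_1+\bar z_2\rangle+\tau_k^2(\sigma_1+\sigma_2)}\omega\ge\frac\omega tF_R(g).$$
Integrate over $g\in\Omega$. The vector $(tg+\tau_kg')/\omega$ is standard Gaussian and $F\ge0$. Therefore $\mathbb EF(g)\ge(\omega/t)\,\mathbb E[\mathbf 1_\Omega F_R(g)]$. ∎

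### C.2 Proof of Theorem 5

We first record what the two test data sets imply.

**Lemma 5.** *Suppose an oblivious method guarantees $\kappa\in(0,1]$. Run it with $\gamma^*=1$ and fixed labels, and write $h_i=h_{Z_i}$. Fix a unit vector $u$ and $\epsilon\in(0,1)$.*

*(a) If $y_i=1$ and $y_j=-1$, then with probability at least $0.9$,*
$$\min_{\|w-u\|\le\epsilon}\big(h_i(w)+h_j(w)\big)\ge2\kappa(1-\epsilon).$$

*(b) Let $I\subseteq[n]$ have size $n-d$ and contain both labels. With probability at least $0.9$, we have $h_i(u)+h_j(u)\le2$ for all $i,j\in I$ with opposite labels.*

*Proof.* In each part we define data sets $S_H$, for positive integers $H$, with the given labels and maximum margin $1$. The method receives the same input for all $H$, so we may use a single draw of $(Z_l)_{l\in[n]}$. By the reverse Fatou lemma, with probability at least $0.9$ the worst-case margin is at least $\kappa$ for infinitely many $H$. We show that this event implies the stated conclusion.

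(a) Put $x_i=u$, $x_j=-u$, and $x_l=y_l(H+l)u$ for the other indices. Suppose some $w$ with $\|w-u\|\le\epsilon$ has $h_i(w)+h_j(w)<2\kappa(1-\epsilon)$. By symmetry, assume $h_i(w)\le h_j(w)$.

Choose $b$ with $\langle w,u\rangle+b=h_i(w)$. Since $\langle w,u\rangle\ge1-\epsilon$, condition (2.1) holds at $j$ as well. It holds at all other indices once $H$ is large. The margin at $x_i$ is $h_i(w)/\|w\|<\kappa$. The worst-case margin is thus below $\kappa$ for all large $H$, a contradiction.

(b) For $l\in I$, put $x_l=y_l(1+s_l/H)u$. Here the $s_l\ge0$ are fixed, distinct within each class, and zero for one index of each class. For $l\notin I$, put $x_l=y_l(Hu+H^2v_l)$. The $v_l$ are the $d$ vertices of a regular simplex in $u^\perp$ centered at the origin.

Let $(w,b)$ separate the augmented set, with $\|w\|=1$. The points $\pm u$ force $|b|\le\langle w,u\rangle\le1$. The points outside $I$ then force $\langle w,v_l\rangle\ge-2/H$ for all $l\notin I$. Thus the component of $w$ in $u^\perp$ tends to zero, and $w\to u$ along any sequence of such separators with $H\to\infty$. Adding the constraints (2.1) at $i$ and $j$ and passing to the limit gives $h_i(u)+h_j(u)\le2$. ∎

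*Proof of Theorem 5.* We may assume $0<\kappa\le1$. If $\log N/\log d\to\infty$, the claim is trivial. Passing to subsequences, we may therefore assume $\log N=O(\log d)$. Fix $\epsilon\in(0,1)$.

*Fixing the noise.* Take labels as balanced as possible, so that each class has at least $n/3$ indices. There are $i,j$ with opposite labels and $\mathbb E(|Z_i|+|Z_j|)\le6N$. Hence $|Z_i|+|Z_j|\le600N$ with probability at least $0.99$.

Apply Lemma 5 with $i,j\in I$ and $u=g/\|g\|$, where $g$ is independent of the method. Its two conclusions, the size bound, and the bound $\big|\|g\|-\sqrt d\big|\le\epsilon\sqrt d$ hold together with probability at least $0.79-o(1)$. By Fubini's theorem, we can fix $Z_i,Z_j$ obeying the size bound so that the other events hold together with probability at least $3/4$ over $g$.

Let $A_1=\{0\}\cup Z_i/(2\sqrt d)$, $A_2=\{0\}\cup Z_j/(2\sqrt d)$ and $F=h_{A_1}+h_{A_2}$. By homogeneity, with probability at least $3/4$,

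$$F(g)\le1+\epsilon\qquad\text{and}\qquad\min_{\|v\|\le\epsilon(1-\epsilon)\sqrt d}F(g+v)\ge\kappa(1-\epsilon)^2.\tag{C.3}$$

*Removing long vectors.* Apply (C.3) to $g$ and to $-g$. With probability at least $1/2$, every $z\in A_1\cup A_2$ satisfies $|\langle g,z\rangle|\le2$.

Select points of $A_1\cup A_2$ one at a time, each at distance more than $\epsilon$ from the span of its predecessors, for as long as possible. Given the earlier inner products with $g$, each new one is Gaussian with standard deviation greater than $\epsilon$. If $l$ points are selected, then $1/2\le\mathbb P(|\xi|\le2/\epsilon)^l$. The process therefore stops after $O_\epsilon(1)$ steps.

Let $P$ be the projection onto the orthogonal complement of the selected points, and set
$$\tilde F(w)=F(Pw)=h_{PA_1}(w)+h_{PA_2}(w).$$
All points of $PA_1\cup PA_2$ have norm at most $\epsilon$, so $\tilde F$ is $2\epsilon$-Lipschitz. The vector $Pg$ is the midpoint of $g$ and $2Pg-g$, both of which are standard Gaussian. Convexity and (C.3) give $\mathbb P(\tilde F(g)\le1+\epsilon)\ge1/2$. By (G1), $\mathbb E\tilde F(g)\le1+3\epsilon$.

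*Applying Lemma 3.* Use the lemma for $\tilde F$, with $M=601N$ and $k=\lfloor d/\log^2d\rfloor$. Then $R=o(\sqrt d)$. With probability $1-o(1)$, every $v$ with $\|v\|\le R$ satisfies
$$\|P(g+v)-g\|\le R+\|g-Pg\|\le\epsilon(1-\epsilon)\sqrt d.$$
By (C.3), the $2\epsilon$-Lipschitz function $\tilde F_R(g)=\min_{\|v\|\le R}\tilde F(g+v)$ has a median of at least $\kappa(1-\epsilon)^2$. Now (G1) and Lemma 3 give
$$\kappa(1-\epsilon)^2\,\mathbb P(\Omega)-2\epsilon\le\mathbb E[\mathbf 1_\Omega\tilde F_R(g)]\le\frac{t}{\sqrt{t^2+\tau_k^2}}(1+3\epsilon).$$
Finally, $t^2=2\log(N/d)+O(\log\log d)$ and $\tau_k^2\ge(2-o(1))\log d$. Therefore
$$\frac{t^2}{t^2+\tau_k^2}\le\frac{\log(N/d)}{\log N}+o(1).$$
Since $\mathbb P(\Omega)\to1$ and $\epsilon$ was arbitrary, the theorem follows. ∎

### C.3 Proof of Theorem 6

For the guarantees, recall that $1/2\le D\le d$, and fix $\epsilon\in(0,1/2]$. With shared noise, take $r=(1-\epsilon)\gamma^*\sqrt{d/(2\log(2N))}$. Then $r\le(1-\epsilon)r^*$, and Theorem 2 gives
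$$\alpha(S,S'_r)\ge(1-3\epsilon)\sqrt{\frac{\log(N/d)}{\log(2N)}}\;\gamma^*.$$
With independent noise, take $r=(1-\epsilon)\gamma^*\sqrt{d/(2\log(2nN))}$. Then $r\le r_0$, and Theorem 3 gives the same bound with $\log(2nN)$ in the denominator. Both statements hold with probability $1-o(1)$, uniformly in $S$. Letting $\epsilon\to0$ slowly proves (a) and the guarantee in (b).

For the upper bound in (b), suppose independent noise guarantees $\kappa>0$, and let $r$ be its radius when $\gamma^*=1$. In Lemma 5(b), choose the labels so that $I$ has at least $n/5$ indices in each class. By (G3) and (G4), with probability $1-o(1)$ each of these two classes has a noise vector with $\langle u_{ij},u\rangle\ge(1-o(1))\sqrt{2\log(nN)/d}$. The lemma therefore forces
$$r\le(1+o(1))\sqrt{\frac d{2\log(nN)}}.$$

Now fix $\epsilon\in(0,1)$ and indices $i,j$ with opposite labels. Let $\ell_0=\sqrt{2\log(N/d)}$ and $s=(\log(nN))^{1/4}$. Apply Lemma 2 to the $2N$ noise vectors at $i$ and $j$, with $K=\mathbb R^d$, $w_0=u$, $a=\epsilon$ and all thresholds equal to $\ell_0+s$. Here $\Gamma\ge(\epsilon-o(1))\sqrt d$. With probability $1-o(1)$, we obtain $w$ with $\|w-u\|\le\epsilon$ and
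$$h_i(w)+h_j(w)\le2(1+\epsilon+o(1))\frac{r(\ell_0+s)}{\sqrt d}.$$
Comparing with Lemma 5(a) gives
$$\kappa(1-\epsilon)\le(1+\epsilon)\sqrt{\frac{\log(N/d)}{\log(nN)}}+o(1).$$
Since $\epsilon$ was arbitrary, the proof is complete. ∎
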